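\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{subsection}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Approximate Ultrametricity by Counting Isolated Replicas]
{Approximate Ultrametricity from the Ghirlanda--Guerra Identities
by Counting Isolated Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spin glasses, ultrametricity, Ghirlanda--Guerra identities,
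Ruelle probability cascades}

\begin{abstract}
Consider random probability measures on the unit ball of $\ell_2$ that satisfy
the approximate Ghirlanda--Guerra identities and whose mean overlap laws
converge. Jagannath proved that, for admissible overlap thresholds, these
measures decompose into nested clusters whose masses converge in law to a Ruelle
probability cascade. We give a short proof. The decomposition is obtained
without quoting any result on spin glasses. In particular, we derive Panchenko's
ultrametricity theorem along the way, replacing his invariance principle by a
first moment count. To identify the limiting masses we quote only the standard
fact that Ruelle cascades satisfy the Ghirlanda--Guerra identities, with their
known overlap law.
\end{abstract}

\maketitle

\section{Introduction}

The replica theory of mean field spin glasses describes the Gibbs measure as a
hierarchy of pure states \cite{MPSTV}. Two theorems make this picture rigorous
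for systems that obey the Ghirlanda--Guerra identities \cite{GG}. Panchenko
\cite{PanUlt} proved that the overlaps are ultrametric in the limit of infinitely
many spins. Following a construction of pure states by Talagrand \cite{TalPure},
Jagannath \cite{Jag} then proved that, if the mean overlap law converges, the
hierarchy is already visible in large finite systems. He called this property
\emph{approximate ultrametricity}.

Jagannath's proof goes through the structure theory of the limit: the
Dovbysh--Sudakov representation, Panchenko's theorem, and the description of the
limiting measure by Ruelle probability cascades. Chatterjee and Sloman \cite{CS}
later obtained a related decomposition from asymptotic ultrametricity alone,
using a regularity lemma. Yim \cite{Yim} replaced the regularity lemma by
randomized clustering and obtained bounds of optimal order. These two works are
more general than ours, but they take ultrametricity as a hypothesis. To apply
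them under the Ghirlanda--Guerra identities one still needs Panchenko's theorem,
whose proof rests on an invariance principle for random changes of density.
One may therefore ask:
\begin{quote}
Can the clusters be obtained directly from the identities?
\end{quote}

We show that they can. Call one of $M$ samples \emph{isolated} if its overlap
with each of the others is less than $q$. The identities give the limiting
probability of this event exactly. If a single overlap is less than $q$ with
probability $\theta\in(0,1)$, then it is of order $M^{\theta-1}$. Because this is
much larger than $1/M$, the expected number of isolated samples diverges, and we
show that this forces ultrametricity. Because it tends to zero, a bounded number
of balls centered at samples cover most of the mass. To get the clusters, we
label each point by the first ball of each radius that contains it.

We recall the definitions in Section~\ref{sec:defs}. In
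Section~\ref{sec:results} we state the results and say which ideas come from
earlier work.

\subsection{Approximately Ultrametric Sequences}\label{sec:defs}
The definitions are those of \cite{Jag}. Let $B$ be the closed unit ball of
$\ell_2$. The inner product $x\cdot y$ is called the \emph{overlap} of $x$ and
$y$. We write $[m]=\{1,\dots,m\}$.

\begin{defn}
Let $\zeta$ be a probability measure on $[-1,1]$. Numbers
$0<q_1<\dots<q_r\le1$ are \emph{$\zeta$-admissible} if none of them is an atom of
$\zeta$, if $\zeta([q_k,q_{k+1}])>0$ for $1\le k<r$, and if both
$\zeta([0,q_1])$ and $\zeta([q_r,1])$ lie in $(0,1)$. We put $q_0=0$.
\end{defn}

Let $\cA_r=\bigcup_{k=0}^r\N^k$. This is a tree with root $\emptyset$, in which a
vertex $\alpha\in\N^k$ has depth $\abs{\alpha}=k$ and, if $k<r$, children
$\alpha n$ for $n\in\N$. We write $\alpha\preceq\beta$ if $\alpha$ is an initial
segment of $\beta$. The $m$-regular tree of depth $r$ is
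$\tau_m=\bigcup_{k=0}^r[m]^k$.

\begin{defn}\label{def:AU}
Random probability measures $\mu_N$ on $B$ are \emph{regularly approximately
ultrametric} with respect to $\zeta$ if the following holds for all
$\zeta$-admissible $q_1,\dots,q_r$. There are deterministic $m_N\to\infty$ and
$a_N,b_N,\eps_N\to0$ such that, with probability tending to one, there are sets
$(C_\alpha)_{\alpha\in\tau_{m_N}}$, called \emph{clusters}, that satisfy:
\begin{enumerate}
\item $C_\beta\subseteq C_\alpha$ if $\alpha\preceq\beta$, and
$C_\alpha\cap C_\beta=\emptyset$ if $\alpha$ and $\beta$ are incomparable;
\item $\sum_{\abs{\alpha}=k}\mu_N(C_\alpha)\ge1-\eps_N$ for each $k\in[r]$;
\item $0\le\mu_N(C_\alpha)-\sum_{n\le m_N}\mu_N(C_{\alpha n})\le\eps_N$ whenever
$\abs{\alpha}<r$;
\item for each $\alpha$,
\[
\mu_N^{\otimes2}\{(x,y)\in C_\alpha\times C_\alpha:
x\cdot y\le q_{\abs{\alpha}}-a_N\}\le b_N;
\]
\item for any two distinct children $\alpha,\beta$ of the same vertex,
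\[
\mu_N^{\otimes2}\{(x,y)\in C_\alpha\times C_\beta:
x\cdot y\ge q_{\abs{\alpha}}+a_N\}\le b_N.
\]
\end{enumerate}
\end{defn}

\subsection{Statement of main results}\label{sec:results}
Given $\mu_N$, let $\sigma^1,\sigma^2,\dots$ be independent samples from it,
called \emph{replicas}. We write $\prob_N$ and $\E_N$ for probability and
expectation over both $\mu_N$ and the replicas. Put
$R_{ij}=\sigma^i\cdot\sigma^j$ and $R^n=(R_{ij})_{i,j\le n}$, and let $\zeta_N$
be the law of $R_{12}$ under $\prob_N$.

\begin{defn}
The sequence $(\mu_N)$ satisfies the \emph{approximate Ghirlanda--Guerra
identities} if, for all $n\ge1$, bounded Borel $f$ and continuous $\psi$,
\begin{equation}\label{eq:AGG}
n\E_N\big[f(R^n)\psi(R_{1,n+1})\big]-\E_Nf(R^n)\,\E_N\psi(R_{12})
-\sum_{l=2}^n\E_N\big[f(R^n)\psi(R_{1l})\big]\longrightarrow0 .
\end{equation}
\end{defn}

The first assertion below is the main theorem of \cite{Jag} (Theorem 1.2.2
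there).

\begin{thm}\label{thm:main}
Let $(\mu_N)$ be random probability measures on $B$ that satisfy the approximate
Ghirlanda--Guerra identities, and suppose that $\zeta_N\to\zeta$ weakly. Then
$(\mu_N)$ is regularly approximately ultrametric with respect to $\zeta$.

Moreover, any sequence of positive integers $m_N\to\infty$ may be used. At each
depth, the bound (4) holds with its left side summed over all vertices of that
depth, and the bound (5) holds with its left side summed over all pairs of
distinct vertices of that depth.
\end{thm}

The summed bounds matter because a cluster of tiny mass satisfies (4) and (5)
trivially. The proof in \cite{Jag} also works with such sums.

The same construction gives the companion result on the masses
\cite[Theorem 1.2.4]{Jag}. Let $w=(w_\alpha)_{\alpha\in\cA_r}$ be nonnegative,
with $\sum_nw_{\alpha n}\le w_\alpha$ for $\abs{\alpha}<r$. Its \emph{standard
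ordering} $w^\downarrow$ is formed from the root downwards. At each vertex, list
the children of positive weight from heaviest to lightest, breaking ties by index
and moving each child together with its subtree. Fill any remaining places with
zeros.

\begin{thm}\label{thm:weights}
Under the assumptions of Theorem~\ref{thm:main}, fix $\zeta$-admissible
$q_1,\dots,q_r$ and let $C_\alpha$ be the clusters constructed in its proof. Put
$Y^N_\alpha=\mu_N(C_\alpha)$ for $\alpha\in\tau_{m_N}$, and $Y^N_\alpha=0$
otherwise. Let $v$ be the weights of the Ruelle probability cascade with
parameters $\theta_k=\zeta([0,q_k))$, $k\in[r]$. Then $(Y^N)^\downarrow$
converges in law to $v^\downarrow$ in the product space $[0,1]^{\cA_r}$.
\end{thm}

The cascade is defined in the Appendix. In \cite[Theorem 1.2.4]{Jag} it is
labeled by the increments of the $\theta_k$. We do not revisit the rates of
convergence or the applications in \cite{Jag}.

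Several of our ingredients are borrowed. The plan of proving ultrametricity by
duplicating replicas and comparing barycenters is Panchenko's, and
Lemma~\ref{lem:dup} is a form of \cite[Theorem 4]{PanUlt}. The product formula of
Lemma~\ref{lem:iso}, and the idea of playing its decay against a bound of order
about $1/M$, go back to Talagrand's proof of his positivity principle
\cite{TalBook}. What appears to be new is that this formula, together with
exchangeability, proves the duplication property in a few lines. For overlaps
that take finitely many values, a proof of ultrametricity without invariance
principles was given in \cite{PanDisc}; it uses the Dovbysh--Sudakov
representation.

Centering balls at replicas, and computing the moments of their masses as overlap
probabilities, are ideas from \cite{Jag}. Assigning a point to the first nearby
center in a random list is a standard device for partitioning metric spaces
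\cite{CKR,FRT}. It is close to the pivot method of \cite{ACN}, and random pivots
were used in an earlier version of \cite{Yim}. Lemma~\ref{lem:unique} is the
well-known uniqueness argument of Baffioni and Rosati \cite{BR}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} passes to the limit in \eqref{eq:AGG} and outlines the
proofs. Section~\ref{sec:iso} contains the counting argument.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:clust} and
Theorem~\ref{thm:weights} in Section~\ref{sec:rpc}.

\section{Preliminaries}\label{sec:prelim}

From now on $(\mu_N)$ is as in Theorem~\ref{thm:main}, and $q_1,\dots,q_r$ is a
fixed $\zeta$-admissible sequence.

\subsection{Limiting overlap arrays}
Let $R=(R_{ij})_{i,j\ge1}$ be a random symmetric array with entries in $[-1,1]$,
and put $\theta(q)=\prob(R_{12}<q)$. We call $R$ a \emph{Ghirlanda--Guerra array}
if each $R^n$ is positive semidefinite, if $R$ is exchangeable (its law is
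invariant under finite permutations of the indices), and if
\begin{equation}\label{eq:GG}
\prob(R_{i,n+1}<q\mid R^n)
=\frac{\theta(q)+\#\{l\in[n]\setminus\{i\}:R_{il}<q\}}{n}
\qquad\text{for all } i\le n \text{ and } q\in\R .
\end{equation}
A \emph{threshold event} is an event determined by finitely many of the
indicators $\one\{R_{ij}\ge q_k\}$ with $i\ne j$ and $k\in[r]$.

\begin{lem}\label{lem:limit}
Every subsequence has a further subsequence along which the overlap array of
$\mu_N$ converges in law to a Ghirlanda--Guerra array with $R_{12}\sim\zeta$.
Along it, the probability of each threshold event converges to its probability
for the limiting array.
\end{lem}

\begin{proof}
Limits exist because $[-1,1]^{\N\times\N}$ is compact and metrizable. They
inherit symmetry, positive semidefiniteness and exchangeability, and they have
$R_{12}\sim\zeta$. For a limit, the expression in \eqref{eq:AGG} vanishes when
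$f$ and $\psi$ are continuous. This expression is the integral of $f\otimes\psi$
against a finite signed measure on $[-1,1]^{n^2}\times[-1,1]$, so that measure is
zero. Taking $\psi=\one_{(-\infty,q)}$ gives \eqref{eq:GG} for $i=1$, and
exchangeability gives it for all $i$. Finally, the boundary of a threshold event
lies in a finite union of sets $\{R_{ij}=q_k\}$ with $i\neq j$ and $k\in[r]$.
These are null because $\zeta(\{q_k\})=0$.
\end{proof}

\subsection{Outline of the proofs}
Iterating \eqref{eq:GG} gives the probability that an index stays isolated. From
it we deduce that an isolated index in any configuration of positive probability
can be replaced by many mutually distant copies. Positive semidefiniteness then
rules out non-ultrametric triangles. Returning to finite $N$, we define clusters
that are nested and disjoint by construction, and we control their errors by a
union bound. For Theorem~\ref{thm:weights}, we apply the same construction to a
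Ruelle cascade and compare moments.

\section{Isolated Replicas}\label{sec:iso}

In this section $R$ is any Ghirlanda--Guerra array.

\subsection{Counting and duplication}
Fix $q\in\R$ and write $\theta=\theta(q)$. Say that $j\in[M]$ is \emph{isolated
in $[M]$} if $R_{jl}<q$ for all $l\in[M]\setminus\{j\}$.

\begin{lem}\label{lem:iso}
Let $n\ge1$, and let $E$ be an event determined by $R^n$ on which $n$ is isolated
in $[n]$. Then for all $M\ge n$,
\[
\prob(E,\ n\text{ is isolated in }[M])
=\prob(E)\prod_{l=n}^{M-1}\frac{l-1+\theta}{l}.
\]
\end{lem}

\begin{proof}
The case $M=n$ is trivial. The event on the left is determined by $R^M$, and on
it \eqref{eq:GG} gives $\prob(R_{n,M+1}<q\mid R^M)=(M-1+\theta)/M$. The claim
follows by induction on $M$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lem}\label{lem:dup}
Let $E$ be as in Lemma~\ref{lem:iso}, with $n\ge2$ and $\prob(E)>0$. For
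$j\ge n$, let $E_j$ be the event $E$ with the index $n$ replaced by $j$. Then for
every $K$ there is a deterministic set $J$ of $K$ indices, all at least $n$, such
that
\[
\prob\big(E_j\text{ occurs for all }j\in J,\text{ and }
R_{jj'}<q\text{ for all distinct }j,j'\in J\big)>0 .
\]
\end{lem}

\begin{proof}
Since $R_{1n}<q$ on $E$, we have $\theta\ge\prob(E)>0$. Let $Z_M$ be the set of
$j\in\{n,\dots,M\}$ such that $E_j$ occurs and $j$ is isolated in $[M]$. By
exchangeability, each such $j$ belongs to $Z_M$ with the same probability as $n$
does. By Lemma~\ref{lem:iso},
\[
\E\abs{Z_M}=(M-n+1)\,\prob(E)\prod_{l=n}^{M-1}\frac{l-1+\theta}{l}
=(n-1)\,\prob(E)\,\frac{M-n+1}{M-1}
\prod_{l=n}^{M-1}\Big(1+\frac{\theta}{l-1}\Big).
\]
This tends to infinity with $M$, because the harmonic series diverges. So
$\prob(\abs{Z_M}\ge K)>0$ for some $M$. Hence $\prob(J\subseteq Z_M)>0$ for one
of the finitely many $K$-element sets $J\subseteq\{n,\dots,M\}$, and this $J$ has
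the required property.
\end{proof}

By exchangeability, the lemma applies equally to an event involving any finite
set of indices, with any one of them in the role of $n$.

\subsection{Ultrametricity and positivity}
We now recover Panchenko's theorem and Talagrand's positivity principle. The
barycenter argument is from \cite{PanUlt}.

\begin{prop}\label{prop:ult}
Almost surely, $R_{12}\ge\min(R_{13},R_{23})$ and $R_{12}\ge0$.
\end{prop}

\begin{proof}
Suppose the first claim fails. By the symmetry between the indices $1$ and $2$,
the support of the law of $(R_{12},R_{13},R_{23})$ then contains a point
$(a,b,c)$ with $a<b\le c$. Fix $\eps>0$ and $K\in\N$. Put $q=c+\eps$, and write
$s\approx t$ for $\abs{s-t}<\eps$.

The event $\{R_{12}\approx a,\ R_{13}\approx b,\ R_{23}\approx c\}$ has positive
probability, and on it all three overlaps are less than $q$. Apply
Lemma~\ref{lem:dup} to replace the index $3$ by a set $J$ of $K$ copies. On the
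resulting event, $R_{21}<q$ and $R_{2j}<q$ for all $j\in J$. So we may apply the
lemma again, to replace the index $2$ by a set $I$ of $K$ copies. The sets
$\{1\}$, $I$, $J$ are disjoint, and with positive probability
\[
R_{1i}\approx a,\qquad R_{1j}\approx b,\qquad R_{ij}\approx c,\qquad
R_{ii'}<q,\qquad R_{jj'}<q
\]
for all $i,i'\in I$ and $j,j'\in J$ with $i\ne i'$ and $j\ne j'$.

Take one realization of these overlaps, and write it as the Gram matrix of
vectors $x_l$ of norm at most one. Let $u=K^{-1}\sum_{i\in I}x_i$ and
$w=K^{-1}\sum_{j\in J}x_j$. Then
\[
\norm{u}^2,\ \norm{w}^2\le q+\frac{1-q}{K}\le c+\eps+\frac2K,
\qquad u\cdot w\ge c-\eps .
\]
Hence $\norm{w-u}^2\le4\eps+4/K$, and
\[
b-a-2\eps\le x_1\cdot(w-u)\le\norm{w-u}\le2\sqrt{\eps+1/K}.
\]
This is false when $\eps$ is small and $K$ is large.

For the second claim, suppose that $E=\{R_{12}<-\eps\}$ has positive probability
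for some $\eps>0$. Lemma~\ref{lem:dup}, with $n=2$ and $q=-\eps$, gives with
positive probability a $K\times K$ principal submatrix of $R$ whose entries sum
to at most $K-K(K-1)\eps$. For large $K$ this contradicts positive
semidefiniteness.
\end{proof}

\section{Hierarchical Exhaustion and Clustering}\label{sec:clust}

\subsection{Two estimates at finite $N$}
By Lemma~\ref{lem:limit} and Proposition~\ref{prop:ult}, $\zeta([-1,0))=0$. So
every limiting array has $\theta(q_k)=\zeta([0,q_k))=\theta_k$, and admissibility
gives $0<\theta_1<\dots<\theta_r<1$.

Call a triple of points \emph{bad} if, for some $k\in[r]$, exactly two of its
three overlaps are at least $q_k$. Put
\[
\delta_N=\prob_N\big((\sigma^1,\sigma^2,\sigma^3)\text{ is bad}\big),\qquad
p_N(m)=\prob_N\big(R_{1l}<q_r\text{ for }2\le l\le m+1\big).
\]
Both events are threshold events. For every limiting array, the first is null by
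Proposition~\ref{prop:ult}, and the probability of the second is given by
Lemma~\ref{lem:iso} with $n=1$. So Lemma~\ref{lem:limit} yields, for each fixed
$m$,
\begin{equation}\label{eq:inputs}
\delta_N\to0,\qquad
p_N(m)\to p(m):=\prod_{l=1}^m\Big(1-\frac{1-\theta_r}{l}\Big).
\end{equation}
Since $\theta_r<1$, we have $p(m)\to0$ as $m\to\infty$.

\subsection{The clusters}
For $x\in B$ and $k\in[r]$, let
\[
t_k(x)=\inf\{i\ge1:x\cdot\sigma^i\ge q_k\}\in\N\cup\{\infty\},
\]
so that $t_1\le\dots\le t_r$. Define $C_\emptyset=B$ and
\begin{equation}\label{eq:clusters}
C_\alpha=\{x\in B:(t_1(x),\dots,t_k(x))=\alpha\},\qquad\alpha\in\N^k,\ k\in[r].
\end{equation}
As in \cite{Jag}, the clusters depend on the replicas as well as on $\mu_N$.

There are two kinds of error. Let $D_m=\{x\in B:t_r(x)>m\}$. Let $F$ be the set
of pairs $(x,y)\in B^2$ for which the equivalence
\begin{equation}\label{eq:equiv}
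x\cdot y\ge q_k\iff x,y\in C_\alpha\text{ for some }\alpha\in\N^k
\end{equation}
fails for at least one $k\in[r]$.

\begin{lem}\label{lem:errors}
For all $N$ and $m$,
\[
\E_N\,\mu_N(D_m)=p_N(m),\qquad
\E_N\,\mu_N^{\otimes2}(F)\le2p_N(m)+m\delta_N .
\]
\end{lem}

\begin{proof}
Let $x,y$ be two further replicas. We have $x\in D_m$ exactly when
$x\cdot\sigma^i<q_r$ for all $i\le m$, which gives the first claim. Outside an
event of probability at most $2p_N(m)+m\delta_N$, neither $x$ nor $y$ is in
$D_m$, and none of the triples $(x,y,\sigma^i)$ with $i\le m$ is bad. We check
that \eqref{eq:equiv} then holds for each $k$. Note that all the labels $t_j(x)$
and $t_j(y)$ are at most $m$.

If $x$ and $y$ share a cluster of depth $k$, put $i=t_k(x)=t_k(y)$. Both
$x\cdot\sigma^i$ and $y\cdot\sigma^i$ are at least $q_k$, so $x\cdot y\ge q_k$.
Conversely, suppose that $x\cdot y\ge q_k$, and let $j\le k$. Since
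$x\cdot y\ge q_j$, for each $i\le m$ we have $x\cdot\sigma^i\ge q_j$ if and only
if $y\cdot\sigma^i\ge q_j$. Thus $t_j(x)=t_j(y)$ for all $j\le k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $m_N\to\infty$ be arbitrary. Since $\zeta([-1,0))=0$, we have
$\zeta_N([-1,-a])\to0$ for each $a>0$. Choose positive $a_N\to0$ so slowly that
$\zeta_N([-1,-a_N])\to0$; this is needed only for (4) at the root. Set
\[
X_N=\mu_N(D_{m_N})+\mu_N^{\otimes2}(F)
+\mu_N^{\otimes2}\{(x,y):x\cdot y\le-a_N\}.
\]
The sets $D_m$ decrease in $m$. So Lemma~\ref{lem:errors} and \eqref{eq:inputs}
give $\limsup_N\E_NX_N\le3p(m)$ for every $m$, and therefore $\E_NX_N\to0$. Put
$\eps_N=b_N=(\E_NX_N+1/N)^{1/2}$. By Markov's inequality, $X_N\le\eps_N$ with
probability at least $1-\eps_N$. On this event we verify
Definition~\ref{def:AU} for the sets \eqref{eq:clusters} with
$\alpha\in\tau_{m_N}$.

Property (1) holds by construction. The clusters of depth $k$ in $\tau_{m_N}$
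cover $B\setminus D_{m_N}$, which gives (2). A point of $C_\alpha$ that lies in
none of $C_{\alpha1},\dots,C_{\alpha m_N}$ belongs to $D_{m_N}$, which gives (3).
At a fixed depth $k\ge1$, the sets $C_\alpha\times C_\beta$ are disjoint, and
every pair counted in (4) or (5) violates \eqref{eq:equiv}. In the case of (5)
this is true for any distinct $\alpha,\beta$ of depth $k$. So the left sides of
(4) and (5), even when summed, are at most $\mu_N^{\otimes2}(F)\le b_N$. At the
root, the left side of (4) is the last term of $X_N$. \qed

\section{Convergence of the Masses to a Ruelle Cascade}\label{sec:rpc}

Let $G=\sum_{\beta\in\N^r}v_\beta\delta_{h_\beta}$ be the cascade measure of the
Appendix, with parameters $\theta_k$ and $q_k$. Its overlap array is a
Ghirlanda--Guerra array with $\theta(q_k)=\theta_k$. For all $\alpha\in\cA_r$,
put $W^N_\alpha=\mu_N(C_\alpha)$. Define $W_\alpha$ in the same way from $G$ and
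replicas drawn from $G$.

\subsection{Weak convergence of the unordered weights}

\begin{lem}\label{lem:unique}
For a Ghirlanda--Guerra array, the probability of each threshold event depends
only on $\theta(q_1),\dots,\theta(q_r)$.
\end{lem}

\begin{proof}
Let $L_n$ be the collection of indicators $\one\{R_{ij}\ge q_k\}$ with
$i<j\le n$ and $k\in[r]$. It suffices to determine the conditional law of
$L_{n+1}$ given $L_n$. Condition on a value of $L_n$ of positive probability,
and consider the events $A_{i,k}=\{R_{i,n+1}\ge q_k\}$ for $i\le n$ and
$k\in[r]$. Their conditional probabilities are given by \eqref{eq:GG}.

Let $k\le k'$. By Proposition~\ref{prop:ult}, up to null sets,
$A_{i,k}\cap A_{j,k'}$ equals $A_{j,k'}$ if $i=j$ or $R_{ij}\ge q_k$, and it is
empty otherwise. So any intersection of these events is either empty or one of
them, in a way that can be read off from $L_n$. Inclusion--exclusion now
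determines the joint conditional law of their indicators.
\end{proof}

\begin{lem}\label{lem:moments}
The arrays $Y^N$ converge in law to $W$ in $[0,1]^{\cA_r}$.
\end{lem}

\begin{proof}
Let $\alpha^1,\dots,\alpha^d\in\tau_m$, with repetitions allowed. Whether
$x\in C_{\alpha^s}$ is decided by the indicators $\one\{x\cdot\sigma^i\ge q_k\}$
with $i\le m$. Hence
\[
\E_N\prod_{s=1}^dW^N_{\alpha^s}
=\prob_N\big(\sigma^{m+s}\in C_{\alpha^s}\text{ for all }s\le d\big)
\]
is the probability of a threshold event. The same event gives the corresponding
moment of $W$. By Lemmas~\ref{lem:limit} and~\ref{lem:unique}, all joint moments
of $W^N$ converge to those of $W$. On $[0,1]^{\cA_r}$ this implies convergence in
law. Finally, $Y^N_\alpha=W^N_\alpha$ for each fixed $\alpha$ once $N$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}
We first show that $W^\downarrow=v^\downarrow$. For $\gamma\in\cA_r$ of depth
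$k\ge1$, let $H_\gamma=\{h_\beta:\beta\in\N^r,\ \gamma\preceq\beta\}$. This set
has $G$-mass $v_\gamma>0$, so almost surely there is a first index $s(\gamma)$
with $\sigma^{s(\gamma)}\in H_\gamma$. Two atoms of $G$ have overlap at least
$q_k$ exactly when they lie in the same $H_\gamma$ of depth $k$. Thus
$t_k=s(\gamma)$ on $H_\gamma$, and $s$ is injective at each depth.

Let $\phi(\gamma)$ list the values of $s$ along the path from the root to
$\gamma$, omitting the root. Then $\phi$ embeds the rooted tree $\cA_r$ in
itself, $W_{\phi(\gamma)}=v_\gamma$, and $W$ vanishes off the image of $\phi$. So
$W^\downarrow=v^\downarrow$. It also follows that $W$ sums to one at each depth.
Moreover, by the Appendix, each non-leaf vertex of positive $W$-weight has
infinitely many children of positive weight, and these weights are distinct.

By Lemma~\ref{lem:moments} and Skorokhod's representation theorem, we may assume
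that $Y^N\to W$ coordinatewise, almost surely. Since
$\sum_{\abs{\alpha}=k}Y^N_\alpha\le1=\sum_{\abs{\alpha}=k}W_\alpha$, dominated
convergence gives
\[
\sum_{\abs{\alpha}=k}\abs{Y^N_\alpha-W_\alpha}
\le2\sum_{\abs{\alpha}=k}(W_\alpha-Y^N_\alpha)^+\longrightarrow0 .
\]
In particular, the convergence is uniform in $\alpha$.

Fix $n$ and a non-leaf vertex of positive $W$-weight. The weights of its $n$
heaviest children are separated by a positive gap from each other and from the
weights of all its other children. For large $N$, these are therefore also its
$n$ heaviest children under $Y^N$, in the same order. By induction on the depth,
each fixed place in the standard ordering is eventually occupied by the same
vertex for $Y^N$ as for $W$. Hence $(Y^N)^\downarrow\to W^\downarrow$
coordinatewise, almost surely, which proves the theorem. \qed

\begin{rem}
Some of the sets \eqref{eq:clusters} are empty, as Definition~\ref{def:AU}
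permits. One can also arrange that all clusters have positive mass. Relabel them
in standard order and fix $\eps>0$. By Theorem~\ref{thm:weights}, for all large
$m$ and then all large $N$, the following holds with probability at least
$1-\eps$: every cluster indexed by $\tau_m$ has positive mass, and those of depth
$r$ have total mass greater than $1-\eps$. Keep only the clusters indexed by
$\tau_m$. They satisfy (2) and (3) with error $\eps$, and they inherit (1), (4)
and (5). Now let $\eps\to0$ and $m\to\infty$ slowly with $N$.
\end{rem}

\section*{Appendix}

\subsection*{Ruelle Probability Cascades}
This appendix is not used in the proof of Theorem~\ref{thm:main}. We recall the
cascades of \cite{Rue} in the form given in \cite[Section 2.3]{PanBook}.

Fix $0=\theta_0<\theta_1<\dots<\theta_r<\theta_{r+1}=1$ and
$0=q_0<q_1<\dots<q_r\le1$. For $k\in[r]$, and independently for each
$\alpha\in\N^{k-1}$, let $u_{\alpha1}>u_{\alpha2}>\cdots$ be the points of a
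Poisson process on $(0,\infty)$ with intensity $\theta_kx^{-1-\theta_k}\,dx$. Let
$(e_\gamma)_{\gamma\in\cA_r}$ be orthonormal vectors in $\ell_2$. For a leaf
$\beta\in\N^r$, put
\[
z_\beta=\prod_{\emptyset\ne\gamma\preceq\beta}u_\gamma,\qquad
h_\beta=\sum_{\emptyset\ne\gamma\preceq\beta}
\sqrt{q_{\abs{\gamma}}-q_{\abs{\gamma}-1}}\;e_\gamma .
\]
Thus $h_\beta\cdot h_{\beta'}=q_k$, where $k$ is the length of the longest common
initial segment of $\beta$ and $\beta'$. The weight of a leaf is
$v_\beta=z_\beta/\sum_{\beta'}z_{\beta'}$. The weight $v_\alpha$ of any other
vertex is the sum of the weights of the leaves below it.

We quote the following from \cite[Section 2.3]{PanBook}; see also
\cite[Theorem 5.28]{DM}. The identities for cascades are due to Talagrand and to
Bovier and Kurkova \cite{BK}.

\begin{fact}
The sum $\sum_\beta z_\beta$ is almost surely finite. The overlap array of
replicas drawn from $G=\sum_{\beta\in\N^r}v_\beta\delta_{h_\beta}$ satisfies
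\eqref{eq:GG}, and $\prob(R_{12}=q_k)=\theta_{k+1}-\theta_k$ for $0\le k\le r$.
\end{fact}

All the weights are positive, and siblings almost surely have distinct weights.
Indeed, for $n\ne n'$, the ratio $v_{\alpha n}/v_{\alpha n'}$ is the product of
$u_{\alpha n}/u_{\alpha n'}$, whose law has no atoms, and an independent positive
factor.

\begin{thebibliography}{99}

\bibitem{ACN}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM}, 55(5), Article 23, 2008.

\bibitem{BR}
F.~Baffioni and F.~Rosati.
Some exact results on the ultrametric overlap distribution in mean field spin
glass models (I). \emph{Eur. Phys. J. B}, 17:439--447, 2000.

\bibitem{BK}
A.~Bovier and I.~Kurkova.
Derrida's generalised random energy models. I. Models with finitely many
hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40(4):439--480,
2004.

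\bibitem{CKR}
G.~Calinescu, H.~Karloff, and Y.~Rabani.
Approximation algorithms for the 0-extension problem.
\emph{SIAM J. Comput.}, 34(2):358--372, 2005.

\bibitem{CS}
S.~Chatterjee and L.~Sloman.
Average Gromov hyperbolicity and the Parisi ansatz.
\emph{Adv. Math.}, 376, 2021. arXiv:1907.03203.

\bibitem{DM}
T.~Dominguez and J.-C.~Mourrat.
\emph{Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi
approach}. arXiv:2311.08976.

\bibitem{FRT}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{J. Comput. System Sci.}, 69(3):485--497, 2004.

\bibitem{GG}
S.~Ghirlanda and F.~Guerra.
General properties of overlap probability distributions in disordered spin
systems. Towards Parisi ultrametricity.
\emph{J. Phys. A}, 31(46):9149--9155, 1998.

\bibitem{Jag}
A.~Jagannath.
Approximate ultrametricity for random measures and applications to spin glasses.
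\emph{Comm. Pure Appl. Math.}, 70(4):611--664, 2017. Theorem numbers refer to
arXiv:1412.7076.

\bibitem{MPSTV}
M.~M\'ezard, G.~Parisi, N.~Sourlas, G.~Toulouse, and M.~Virasoro.
Replica symmetry breaking and the nature of the spin glass phase.
\emph{J. Physique}, 45:843, 1984.

\bibitem{PanDisc}
D.~Panchenko.
Ghirlanda--Guerra identities and ultrametricity: an elementary proof in the
discrete case. \emph{C. R. Math. Acad. Sci. Paris}, 349:813--816, 2011.

\bibitem{PanUlt}
D.~Panchenko.
The Parisi ultrametricity conjecture.
\emph{Ann. of Math. (2)}, 177(1):383--393, 2013. arXiv:1112.1003.

\bibitem{PanBook}
D.~Panchenko.
\emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{Rue}
D.~Ruelle.
A mathematical reformulation of Derrida's REM and GREM.
\emph{Comm. Math. Phys.}, 108(2):225--239, 1987.

\bibitem{TalBook}
M.~Talagrand.
\emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

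\bibitem{TalPure}
M.~Talagrand.
Construction of pure states in mean field models for spin glasses.
\emph{Probab. Theory Related Fields}, 148:601--643, 2010.

\bibitem{Yim}
J.-H.~Yim.
A square-root tree-likeness bound from average hyperbolicity.
arXiv:2609.18023, 2026.

\end{thebibliography}

\end{document}
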